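# A Short Convergence Proof for Penalized Nash Games with Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang and Sun proposed a sequential penalty method for Nash games with polyhedral strategy sets and costs that are sums of composite convex piecewise quadratic functions. They proved that its accumulation points are equilibria when the strategy sets are bounded and the summands are bounded below. This paper gives a short proof of their theorem that uses no multipliers, no optimality conditions and no bounds on the auxiliary variables. A telescoping sum and a tangent line show that each iterate is an approximate equilibrium of the original game, with an explicit error. The proof needs neither boundedness hypothesis. We also show that bounded strategy sets alone guarantee that the iterates exist.

**Key words:** Piecewise quadratic function, Nash equilibrium, quadratic penalty, Moreau envelope

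**Mathematics Subject Classification:** 90C20, 91A06, 91A10

## 1 Introduction

In [8], Pang and Sun studied a class of nonsmooth Nash games suggested by the electricity market model of Hobbs and Pang [3]. Each player minimizes, over a polyhedron, a sum of univariate convex piecewise quadratic functions composed with affine maps. The method of [8] splits the argument of each function into one auxiliary variable per piece. Following Pang and Fukushima [7], it then penalizes the equation that ties these variables to the strategies. The main result, [8, Theorem 1], says that as the penalty parameter tends to infinity, the accumulation points of the penalized equilibria solve the original game. It assumes that the strategy sets are bounded and that the univariate functions are bounded below.

The proof in [8] has three stages. An exchange argument removes the complementarity conditions among the auxiliary variables. Next, these variables and the Lagrange multipliers are bounded. Finally, a limit is taken in the Karush-Kuhn-Tucker (KKT) system. We know of no other published proof. General results on limits of approximate KKT points, such as that of Kanzow and Steck [4, Theorem 6], address the last stage. They still require convergent auxiliary variables and the equivalence between the split game and the original one.

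The present paper compares costs instead. Specifically, a player's penalized cost is never much below the true cost, and the player can always make the two equal by a choice of auxiliary variables. A penalized equilibrium is therefore an approximate equilibrium of the original game. The auxiliary variables do not appear in the resulting inequality, so their behavior in the limit is irrelevant.

The ingredients are classical. The splitting is the incremental formulation of separable programming; see Markowitz and Manne [5]. Its exactness for convex piecewise quadratic functions is [8, Proposition 1], which we prove again by a telescoping sum. Minimizing out the auxiliary variables produces a Moreau envelope [6], and our tangent line estimate is the usual error bound for that envelope; see Beck and Teboulle [1]. Limits of equilibria of approximating games are studied in general by Gürkan and Pang [2]. Xiao and Shanbhag [10] use Moreau envelopes in games, but they smooth a player's whole objective in that player's own variable, which gives a different game. Our contribution is to observe that these elementary estimates replace the entire KKT analysis of [8].

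Section 2 proves the one-variable estimate, and Section 3 applies it to the game. The convergence proof consists of Proposition 1 and Theorem 1. It uses only elementary properties of convex functions of one variable.

## 2 Penalized Piecewise Quadratic Functions

Consider real breakpoints $\alpha_0<\dots<\alpha_m$, and put $\alpha_{m+1}\equiv\infty$. They divide the line into the intervals

$$I_0\equiv(-\infty,\alpha_0],\qquad I_j\equiv[\alpha_{j-1},\alpha_j]\quad(1\le j\le m),\qquad I_{m+1}\equiv[\alpha_m,\infty).$$

Let $p:\mathbb R\to\mathbb R$ be convex, with $p(t)=\frac12a_jt^2+b_jt+c_j$ on $I_j$. The auxiliary variables $y=(y_0,\dots,y_{m+1})$ range over

$$Y\equiv\{\,y:\ y_0\le\alpha_0,\quad 0\le y_j\le\alpha_j-\alpha_{j-1}\ \text{ for } j=1,\dots,m+1\,\}.$$

Write $\sigma(y)\equiv y_0+\dots+y_{m+1}$. For $y\in Y$ and $\rho>0$, the split cost and its penalized version are

$$q(y)\equiv p(y_0)+\sum_{j=1}^{m+1}\Big[\tfrac12a_jy_j^2+(a_j\alpha_{j-1}+b_j)\,y_j\Big],\qquad \phi_\rho(t,y)\equiv q(y)+\frac\rho2\big(\sigma(y)-t\big)^2. \tag{1}$$

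The *piecewise decomposition* of $t\in\mathbb R$ is the vector $\widehat y(t)$ with partial sums

$$\widehat y_0(t)+\dots+\widehat y_j(t)=\min(t,\alpha_j),\qquad j=0,\dots,m+1.$$

It belongs to $Y$, depends continuously on $t$, and satisfies $\sigma(\widehat y(t))=t$.

**Proposition 1** Let $y\in Y$, $\rho>0$ and $t\in I_k$. Put $g\equiv a_kt+b_k$ and $r\equiv\sigma(y)-t$. Then

$$q(y)\ \ge\ p(\sigma(y)), \tag{2}$$

$$\phi_\rho(t,\widehat y(t))\ =\ q(\widehat y(t))\ =\ p(t), \tag{3}$$

$$\phi_\rho(t,y)\ \ge\ p(t)+gr+\frac\rho2r^2\ \ge\ p(t)-\frac{g^2}{2\rho}. \tag{4}$$

**Proof.** Let $s_j\equiv y_0+\dots+y_j$, so that $s_j\le\alpha_j$. For $j\ge1$, both $\alpha_{j-1}$ and $\alpha_{j-1}+y_j$ lie in $I_j$. Hence the $j$-th bracket in (1) equals $p(\alpha_{j-1}+y_j)-p(\alpha_{j-1})$. The increment of a convex function over a step of length $y_j\ge0$ is nondecreasing in the starting point, so

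$$p(\alpha_{j-1}+y_j)-p(\alpha_{j-1})\ \ge\ p(s_{j-1}+y_j)-p(s_{j-1})\ =\ p(s_j)-p(s_{j-1}).$$

Summing over $j$ gives (2). If $y=\widehat y(t)$, then for each $j$ either $s_{j-1}=\alpha_{j-1}$ or $y_j=0$. Every step is then an equality, which gives (3).

Finally, $g$ is a one-sided derivative of $p$ at $t$, so $p(t+r)\ge p(t)+gr$ by convexity. Together with (2), this is the first inequality in (4). The second is $(\rho r+g)^2\ge0$. □

## 3 The Nash Game and Its Penalization

Consider the game of [8]. Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ in a nonempty polyhedron $X^\nu$. Write $x\equiv(x^\nu,x^{-\nu})\in X\equiv\prod_\nu X^\nu$, where $x^{-\nu}\in X^{-\nu}$ lists the rivals' strategies. The player minimizes

$$\theta_\nu(x)\equiv\sum_{i=1}^{n'_\nu}p_i^\nu\big(t_i^\nu(x),x^{-\nu}\big),\qquad t_i^\nu(x)\equiv(e^{\nu,i})^Tx+f_i^\nu. \tag{5}$$

For each $x^{-\nu}\in X^{-\nu}$, the function $p_i^\nu(\cdot,x^{-\nu})$ is convex and of the form treated in Section 2, with

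$$p_i^\nu(t,x^{-\nu})=\tfrac12a_{i,j}^\nu t^2+b_{i,j}^\nu(x^{-\nu})\,t+c_{i,j}^\nu\qquad\text{for } t\in I_{i,j}^\nu.$$

The coefficients $b_{i,j}^\nu$ are affine in $x^{-\nu}$. The other coefficients and the breakpoints are constants. Each $p_i^\nu$ is a polynomial on each of the finitely many closed sets $I_{i,j}^\nu\times X^{-\nu}$ that cover its domain, so $\theta_\nu$ is continuous on $X$. The function

$$G(x)\equiv\max_{\nu,i,j}\big|\,a_{i,j}^\nu\,t_i^\nu(x)+b_{i,j}^\nu(x^{-\nu})\,\big|$$

is also continuous. It bounds $|g|$ whenever Proposition 1 is applied to $p_i^\nu(\cdot,x^{-\nu})$ at $t=t_i^\nu(x)$.

Let $Y_i^\nu$, $\widehat y_i^{\,\nu}$ and $q_i^\nu(\cdot,x^{-\nu})$ be the objects that Section 2 associates with $p_i^\nu(\cdot,x^{-\nu})$. The first two do not depend on $x^{-\nu}$. In the *penalized game* with parameter $\rho>0$, player $\nu$ chooses $x^\nu\in X^\nu$ and $y^\nu\in\prod_iY_i^\nu$ to minimize

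$$\Phi_{\nu,\rho}(x,y^\nu)\equiv\sum_{i=1}^{n'_\nu}\Big\{q_i^\nu(y_i^\nu,x^{-\nu})+\frac\rho2\big(\sigma(y_i^\nu)-t_i^\nu(x)\big)^2\Big\}. \tag{6}$$

This is problem (15) of [8]. The method takes positive parameters $\rho_\ell\to\infty$ and, for each $\ell$, an equilibrium $(x^\ell,y^\ell)$ of the penalized game with parameter $\rho_\ell$.

As in [8], we treat the existence of the iterates before their convergence, although the convergence proof does not depend on it. Existence uses one standard result [9, Theorem 1]: a game with finitely many players has a Nash equilibrium if the strategy sets are nonempty compact convex subsets of Euclidean spaces, and each cost is jointly continuous and convex in its owner's strategy.

**Proposition 2** If $X$ is bounded, then the penalized game has an equilibrium for every $\rho>0$.

**Proof.** Choose $R$ with $|t_i^\nu(x)|+2G(x)/\rho\le R$ for all $x\in X$ and all $\nu,i$. Let $K_i^\nu\subset Y_i^\nu$ be the convex hull of the compact set $\widehat y_i^{\,\nu}([-R,R])$. The cost (6) is continuous, and it is convex in $(x^\nu,y^\nu)$ because $a_{i,j}^\nu\ge0$. Hence the game with each $y_i^\nu$ restricted to $K_i^\nu$ has an equilibrium.

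This is also an equilibrium of the unrestricted game, because at any $x\in X$, any $y\in Y_i^\nu$ can be replaced by a point of $K_i^\nu$ without increasing the $i$-th term of (6). To see this, drop the indices and write $t=t_i^\nu(x)$.

- If $|\sigma(y)|\le R$, replace $y$ by $\widehat y(\sigma(y))$. The penalty is unchanged, and $q$ does not increase, by (2) and (3).
- If $|\sigma(y)|>R$, then $|r|>2|g|/\rho$. By (4) and (3), $\phi_\rho(t,y)>p(t)=\phi_\rho(t,\widehat y(t))$, so replace $y$ by $\widehat y(t)$. □

Besides boundedness of $X$, [8] assumes its conditions (17) and (18). Together these say that every $p_i^\nu(\cdot,x^{-\nu})$ is bounded below, which excludes, for example, a nonconstant linear summand. The iterates in [8] are also normalized to satisfy complementarity conditions. The next theorem needs none of these assumptions, so it contains [8, Theorem 1].

**Theorem 1** Let $0<\rho_\ell\to\infty$, and let $(x^\ell,y^\ell)$ be any equilibrium of the penalized game with parameter $\rho_\ell$. Then, for every $\ell$, every player $\nu$ and every $z\in X^\nu$,

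$$\theta_\nu(x^\ell)\ \le\ \theta_\nu(z,x^{\ell,-\nu})+\frac{n'_\nu\,G(x^\ell)^2}{2\rho_\ell}. \tag{7}$$

Every accumulation point of $\{x^\ell\}$ is a Nash equilibrium of the game with costs (5).

**Proof.** Let player $\nu$ deviate to $(z,w)$, where $w_i$ is the piecewise decomposition of $t_i^\nu(z,x^{\ell,-\nu})$. By (4), the equilibrium property and (3), in that order,

$$\theta_\nu(x^\ell)-\frac{n'_\nu\,G(x^\ell)^2}{2\rho_\ell}\ \le\ \Phi_{\nu,\rho_\ell}(x^\ell,y^{\ell,\nu})\ \le\ \Phi_{\nu,\rho_\ell}\big((z,x^{\ell,-\nu}),w\big)\ =\ \theta_\nu(z,x^{\ell,-\nu}).$$

This is (7). Now suppose that $x^\ell\to x^*$ along a subsequence. Then $x^*\in X$, since $X$ is closed. Since $\theta_\nu$ and $G$ are continuous and $\rho_\ell\to\infty$, the limit of (7) along this subsequence is

$$\theta_\nu(x^*)\le\theta_\nu(z,x^{*,-\nu})\qquad\text{for all }\nu\text{ and all }z\in X^\nu.\qquad\square$$

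When $X$ is bounded, the iterates exist by Proposition 2, the sequence $\{x^\ell\}$ has an accumulation point, and the error term in (7) is $O(1/\rho_\ell)$.
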